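# Goh and Sector Conditions in the Minimum Principle for Semilinear Heat Equations with Distributed and Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontryagin's minimum principle is strengthened for systems of semilinear heat equations on a bounded $C^2$ domain in $\mathbb R^n$, with distributed and Neumann boundary control, a compact control set and a pointwise state constraint. The data need only be $C^1$ in the state. A matrix of first derivatives is attached to the control values that can be mixed so as to reproduce the optimal one. For suitable multipliers, and almost everywhere off the contact set, this matrix is symmetric and positive semidefinite in the domain, while on the boundary its numerical range lies in the sector $|\arg z|\le\pi/4$. If the state constraint is inactive and the Taylor remainders of the data are $o(|\xi|^{1+\alpha})$, a one-sided version holds for all minimizers of the Hamiltonian. Here $\alpha=2/(n+2)$ for the distributed condition and $\alpha=1/(n+1)$ for the boundary condition. The matrix classes and the exponents are sharp.

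## 1. Introduction

This paper strengthens the minimum principle for semilinear parabolic problems with controls in the domain and on its boundary. Tröltzsch [24, Theorem 2] obtained a local principle, in the form of a variational inequality, from the variation of constants formula. Pontryagin's principle, including state constraints, was later proved by Fattorini and Murphy [7], Hu and Yong [11], Casas [4], and Raymond and Zidani [22]. It does not distinguish between several minimizers of the Hamiltonian, and so it says little about singular controls. We show that the same adjoint state and the same first derivatives yield further pointwise conditions in this situation.

For ordinary differential equations with smooth data, conditions for singular controls go back to Goh [10], Jacobson [12], and Gabasov and Kirillova [8]. See [18] for multipoint conditions and [17] for general control sets. The inequalities of Jacobson type contain a second, matrix-valued adjoint. Needle conditions for fractional and weakly singular Volterra equations are given in [9, 25]. Sumin [23] observed that second-order needle conditions typically degenerate for distributed systems, and he proposed a scheme for replacing them.

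For parabolic problems, second-order conditions in integral form can be found in [2, 3]. The works closest to ours extract pointwise information from the second variation by oscillating perturbations. Mazari [19] and, for elliptic Robin problems, Mazari and Privat [20] prove bang-bang properties in this way. Mazari-Fouquer and Nadin [21] find the sign of $H_{ww}$ on the singular set of an additive distributed control. In their setting the matrix studied below vanishes, so the two results are complementary.

We consider the following problem: Minimize
$$J(w,u)=\Phi(w(T,\cdot))+\int_Q f_1(t,x,w,u)\,dx\,dt+\int_\Sigma f_2(t,x,w,u)\,dS\,dt \tag{1.1}$$
subject to
$$w_t=\Delta w+h(t,x,w,u)\ \text{ in }Q,\qquad \partial w/\partial n=g(t,x,w,u)\ \text{ on }\Sigma,\qquad w(0,\cdot)=w_0, \tag{1.2}$$
$$u(t,x)\in U\ \text{ on }Q\cup\Sigma,\qquad \psi(t,x,w(t,x))\le0\ \text{ on }D_0. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^2$ boundary $\Gamma$. We put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$ and $D=[0,T]\times\overline\Omega$. The set $D_0\subset D$ is compact and may be empty. The state takes values in $\mathbb R^N$. A control is a measurable map into the compact metric space $U$. Different control sets for $Q$ and $\Sigma$ are covered by taking their product.

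The following assumptions hold throughout.

* The functions $f_1,f_2,h,g$ and their derivatives with respect to $w$ are measurable in $(t,x)$, continuous in $(w,u)$, and bounded for bounded $w$.
* The functional $\Phi$ is Fréchet differentiable on $C(\overline\Omega;\mathbb R^N)$.
* The initial value $w_0$, the real function $\psi$ and its derivative $\psi_w$ are continuous.

Points of $D$ are written $p=(t,x)$ and $q=(s,\xi)$. The measure $\nu$ is $dx\,dt$ on $Q$ and $dS\,dt$ on $\Sigma$. We set $(f,F)=(f_1,h)$ on $Q$ and $(f,F)=(f_2,g)$ on $\Sigma$. The letter $C$ denotes varying constants.

We fix an admissible pair $(w^0,u^0)$ which is *locally optimal*: for some $\delta_0>0$ it minimizes $J$ among the admissible pairs with $\|w-w^0\|_\infty<\delta_0$ and $\nu\{u\ne u^0\}<\delta_0$. Its *contact set* is
$$Z=\{p\in D_0:\psi(p,w^0(p))=0\}.$$
Put $\hat F=(f,F)$ and
$$\hat b(p,v)=\hat F(p,w^0(p),v)-\hat F(p,w^0(p),u^0(p)).$$
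In general, a hat indicates that a cost component, with index $0$, is placed in front of the $N$ state components.

A value $v\in U$ is *balanced at $p$* if there are $v_1=v,v_2,\dots,v_m\in U$ and $\gamma_i>0$ with $\sum\gamma_i\hat b(p,v_i)=0$. For example, all values are balanced if $U\subset\mathbb R^m$, the data are affine in $u$, and $u^0(p)$ is an interior point of $U$.

Let $H=\lambda f+y\cdot F$ be the Hamiltonian, with the multiplier $\lambda$ and the adjoint state $y$ of Section 5. To values $v_1,\dots,v_m\in U$ we attach the matrix
$$A_{ij}=\big(H_w(v_i)-H_w(u^0)\big)\cdot\big(F(v_j)-F(u^0)\big), \tag{1.4}$$
where everything is evaluated at $p$ and $w^0(p)$. Our results are as follows.

* Theorem 2 needs no further assumption. The multipliers in Pontryagin's principle can be chosen so that, for balanced values and almost everywhere off $Z$, the matrix $A$ is symmetric positive semidefinite on $Q$ and sectorial of angle $\pi/4$ on $\Sigma$.
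* Theorem 3 gives a condition of copositivity type for all minimizers of $H$. It requires $Z=\emptyset$ and a Hölder-type bound on the Taylor remainders.
* Section 6 shows that every matrix allowed by these theorems occurs at a global minimum of some problem on the ball. In particular, Goh's symmetry fails for boundary controls. The restrictions in Theorems 2 and 3 are also shown to be needed.

No second derivative and no second adjoint is used. We know of no earlier parabolic conditions of this kind for $C^1$ data or with pointwise state constraints, and of no earlier occurrence of the sector condition. The gain over [4, 7, 11, 22] lies in the conclusion. We do not treat the more general operators, constraints and unbounded controls admitted in some of those papers.

Three ideas are borrowed from finite-dimensional control. These are mixtures of controls, used as in [17]; the inclusion of higher-order variations in one convex cone, as in Krener [13]; and the removal of finitely many linear terms by a dimension count, as in the index arguments of [1, Chapter 20].

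## 2. The variation of constants formula at small scales

Let $G(t,x,\xi)$ be the kernel of the Neumann heat semigroup $S(t)$. It is symmetric in $(x,\xi)$, continuous on $(0,\infty)\times\overline\Omega^2$, and has integral one over $\Omega$. On bounded time intervals
$$0\le G(t,x,\xi)\le CE(t,x-\xi),\qquad E(t,x)=t^{-n/2}\exp\big(-|x|^2/(c_0t)\big), \tag{2.1}$$
see [6, Theorem 3.2.9]. We allow $c_0$ to be enlarged finitely many times.

Write $G(p,q)=G(t-s,x,\xi)$ for $t>s$ and $G(p,q)=0$ otherwise, and define $E(p,q)$ in the same way. Let $\mathcal G$ and $\mathcal E$ be the integral operators with these kernels with respect to $\nu$. As in [24, (2.6)], a state is a continuous solution of
$$w=S(t)w_0+\mathcal G F(\cdot,w,u). \tag{2.2}$$

For $x\in\mathbb R^n$ and bounded $t$ we have
$$\int_\Omega E(t,x-\xi)\,d\xi\le C,\qquad \int_\Gamma E(t,x-\xi)\,dS_\xi\le Ct^{-1/2}. \tag{2.3}$$
Applying this to powers of $E$ shows that, uniformly in $p$ and $q$,
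$$E(p,\cdot),\ E(\cdot,q)\ \text{ are bounded in }L_{1+\alpha}(Q)\text{ for }0\le\alpha<\tfrac2n,\ \text{ and in }L_{1+\alpha}(\nu)\text{ for }0\le\alpha<\tfrac1n. \tag{2.4}$$
Completing the square gives
$$E(t-\tau,x-x')E(\tau,x'-\xi)=E(t,x-\xi)\,E\big(\tau(t-\tau)/t,\,x'-x^*\big),$$
with $x^*$ independent of $x'$. Hence
$$\int_{\overline\Omega}E(t-\tau,x-x')E(\tau,x'-\xi)\,(dx'+dS_{x'})\le C\big((t-\tau)^{-1/2}+\tau^{-1/2}\big)E(t,x-\xi). \tag{2.5}$$

**Lemma 1:** *Let $V$ be a bounded measurable $N\times N$ matrix function. There is a kernel $R$ such that, for bounded measurable $\varphi$, the unique bounded solution of $z=\mathcal G(Vz+\varphi)$ is*
$$z=\mathcal R\varphi=\int R(\cdot,q)\varphi(q)\,d\nu(q).$$
*It satisfies $|R|\le CE$, where $C$ depends on $V$ only through its bound. It is continuous for $p\neq q$, and the maps $p\mapsto R(p,\cdot)$ and $q\mapsto R(\cdot,q)$ are continuous into $L_1(\nu)$.*

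**Proof:** Put $R_0=G$ and $R_{j+1}(p,q)=\int G(p,p')V(p')R_j(p',q)\,d\nu(p')$. By (2.5), $|R_j|\le C_j(t-s)^{j/2}E$ with
$$C_{j+1}/C_j= C\int_0^1\tau^{j/2}\big((1-\tau)^{-1/2}+\tau^{-1/2}\big)\,d\tau\to0.$$
Thus $R=\sum R_j$ converges, and iteration of the equation gives existence and uniqueness.

Each $R_j$ is continuous for $t>s$ by induction. Indeed, by (2.5) the times near $s$ and $t$ contribute uniformly little, and dominated convergence applies to the rest. At points with $t=s$ and $x\ne\xi$, continuity follows from the bound. The last assertion follows from (2.4) and Vitali's theorem. ∎

Now let $X$ be $Q$ or $\Sigma$, and put
$$\kappa=2,\quad d=n,\quad k_X(\tau)=1\qquad\text{if }X=Q,$$
$$\kappa=1,\quad d=n-1,\quad k_X(\tau)=(\pi\tau)^{-1/2}\qquad\text{if }X=\Sigma.$$
Fix $p_0=(t_0,x_0)\in X$. The cylinder
$$C_r=\{q\in X: t_0<s<t_0+r^2,\ |\xi-x_0|<r\}$$
has measure of order $r^{n+\kappa}$. We call $p_0$ a *Lebesgue point* of a bounded function $\varphi$ if the mean of $|\varphi-\varphi(p_0)|$ over $C_r$ tends to zero. Almost every point of $X$ has this property, by the differentiation theorem for the parabolic metric.

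For $X=Q$ let $\iota(\xi)=x_0+\xi$. For $X=\Sigma$ let $\iota$ parametrize $\Gamma$ near $x_0=\iota(0)$ as a graph over its tangent plane $\mathbb R^d$.

A *pattern* is a bounded measurable function $\eta$ on $(0,\infty)\times\mathbb R^d$ with bounded support. For small $r$ define
$$\eta^r(t_0+r^2\tau,\iota(r\xi))=\eta(\tau,\xi),$$
and put $\eta^r=0$ elsewhere in $D$. With the heat semigroup of $\mathbb R^d$, which is the identity if $d=0$, set
$$B(\eta,\eta')=\iint_{\tau'<\tau}k_X(\tau-\tau')\,\big(\eta(\tau),e^{(\tau-\tau')\Delta}\eta'(\tau')\big)_{L_2(\mathbb R^d)}\,d\tau'd\tau .$$

**Lemma 2:** *If $p_0$ is a Lebesgue point of the bounded functions $\varphi,\varphi'$, then for all patterns $\eta,\eta'$*
$$r^{-n-2\kappa}\int\varphi\,\eta^r\,\mathcal G(\varphi'\eta'^{\,r})\,d\nu\to\varphi(p_0)\varphi'(p_0)B(\eta,\eta')\qquad(r\to0).$$

**Proof:** Let $K_n$ be the heat kernel of $\mathbb R^n$. For $\xi\in\Omega$, the difference $G-K_n$ solves a Neumann problem with zero initial value. Therefore
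$$G(t,x,\xi)=K_n(t,x-\xi)-\int_0^t\!\!\int_\Gamma G(t-\tau,x,x')\,\partial_{n(x')}K_n(\tau,x'-\xi)\,dS_{x'}\,d\tau .$$
If $\xi$ stays near an interior point, the integral is bounded.

If $\xi$ tends to $\Gamma$, the jump relation for the double-layer heat potential [14, Chapter 9] adds $\frac12G(t,x,\xi)$ to the right-hand side. For $x',\xi\in\Gamma$ we have $|(x'-\xi)\cdot n(x')|\le C|x'-\xi|^2$, and so $|\partial_nK_n|\le CE$. By (2.5),
$$G=2K_n+O(t^{1/2}E)\qquad\text{on }\Gamma\times\Gamma.$$

In both cases it follows that
$$r^nG\big(r^2\tau,\iota(r\xi),\iota(r\xi')\big)\to k_X(\tau)K_d(\tau,\xi-\xi').$$
By (2.1) the left-hand side is at most $CE(\tau,\xi-\xi')$, which is locally integrable. The rescaled $\varphi,\varphi'$ converge locally in measure to their values at $p_0$, and the Jacobian of $\iota$ at $r\xi$ tends to one. A change of variables and dominated convergence finish the proof. ∎

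**Lemma 3:** *Let $L$ be fixed, and let $\beta_r$ be uniformly bounded functions which vanish outside $C_{Lr}$.*

(i) *The function $\mathcal E|\beta_r|$ vanishes for $t\le t_0$. It is $O(r^\kappa)$ uniformly on $D$, and $O(r^{n+\kappa})$ uniformly outside each neighbourhood of $p_0$.*

(ii) *Suppose that $\beta_r$ is $\nu$-orthogonal to all polynomials in $(s,\xi)$ of degree at most two. Then $z_r=r^{-n-2\kappa}\mathcal G\beta_r$ tends to zero uniformly outside each neighbourhood of $p_0$. Moreover,*
$$\limsup_{r\to0}\int\varphi|z_r|\,d\nu\le C\varphi(p_0)$$
*for every bounded $\varphi\ge0$ with Lebesgue point $p_0$, with $C$ independent of $\varphi$. In particular, $z_r$ is bounded in $L_1(\nu)$.*

**Proof:** Let $t>t_0$ and $t_r=t-t_0+r^2$. For $q\in C_{Lr}$ with $s<t$ we have
$$|x-x_0|^2/t_r\le2|x-\xi|^2/(t-s)+2L^2.$$
Fix a large $L_1$. If $t_r\le L_1r^2$, split the exponential in $E(p,q)$ into two equal factors. Estimate one by the last inequality and integrate the other by (2.3). If $t_r\ge L_1r^2$, use $t-s\ge t_r/2$ and $\nu(C_{Lr})\le Cr^{n+\kappa}$. In both cases
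$$\mathcal E|\beta_r|(p)\le Cr^{n+\kappa}E(t_r,x-x_0),$$
which gives (i).

Under the hypothesis of (ii) we claim that
$$|\mathcal G\beta_r(p)|\le Cr^{n+\kappa}\,(r^2/t_r)^{(2\kappa+1)/4}\,E(t_r,x-x_0). \tag{2.6}$$
Only the case $t_r\ge L_1r^2$ remains to be treated.

We use the following standard regularity estimate. Consider a solution of the forward or backward heat equation, bounded by one, in
$$\{|s-t_0|<r_1^2,\ |\xi-x_0|<r_1,\ \xi\in\Omega\},$$
with $r_1$ small and with zero Neumann data if $x_0\in\Gamma$. On the concentric cylinder of radius $r'\le r_1/2$ it differs from a polynomial of degree at most two by at most $C(r'/r_1)^{\kappa+1/2}$. In the interior this is Taylor's formula. At a $C^2$ boundary it follows from the local $W^{2,1}_l$ estimate for large $l$ and the embedding of that space into $C^{3/2,3/4}$; see [16, Chapter VII] and [15, Lemma II.3.3].

Apply this to $G(p,\cdot)$, with $r_1$ a small fixed multiple of $\sqrt{t_r}$ and with $r'=Lr$. This is allowed if $L_1$ is large. By (2.1), the function is bounded on the larger cylinder by $CE(t_r,x-x_0)$. The polynomial does not contribute to $\mathcal G\beta_r(p)$, and (2.6) follows.

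By (2.6), $z_r=O(r^{1/2})$ away from $p_0$. If $X=\Sigma$, then also
$$\int_Q|z_r|\le Cr^{1/2}\int_{t_0}^T t_r^{-3/4}\,dt=O(r^{1/2}).$$
On $X$ near $p_0$, substitute $p=(t_0+r^2\tau,\iota(r\xi))$. Then $|z_r|\,d\nu$ is bounded by
$$C(1+\tau)^{-(2\kappa+1)/4}E(1+\tau,\xi)\,d\xi\,d\tau .$$
The integral of this density over $\xi\in\mathbb R^d$ is $C(1+\tau)^{-5/4}$, so the density is integrable. Dominated convergence gives (ii). ∎

## 3. Abstract setting and linearization

We cut off $\hat F$ smoothly for $|w|>\|w^0\|_\infty+\delta_0$. This does not affect local optimality, and $\hat F$ and $\hat F_w$ become bounded. Put
$$\hat V(p)=\hat F_w(p,w^0,u^0),\qquad \hat P(p,v)=\hat F_w(p,w^0,v)-\hat V(p),\qquad \Phi'=\Phi'(w^0(T)),$$
$$\omega(p,\delta)=\max\big\{|\hat F_w(p,w^0+\xi,v)-\hat F_w(p,w^0,v)|:\ |\xi|\le\delta,\ v\in U\big\}.$$
The function $\omega$ is bounded and decreases pointwise to zero as $\delta\downarrow0$. From now on, $R$ is the kernel of Lemma 1 for this $V$, and $\psi_w$ is evaluated along $w^0$.

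A *mixture* consists of controls $v_1,\dots,v_m$ and measurable weights $\theta_i\ge0$ with $\sum\theta_i\le1$. Its state $w^\theta$ and its cost $J^\theta$ are defined by (2.2) and (1.1), with $\hat F$ replaced by
$$\hat F^\theta(p,w)=\Big(1-\sum\theta_i\Big)\hat F(p,w,u^0)+\sum\theta_i\hat F(p,w,v_i).$$
The state exists and is unique. Indeed, by the bounds in the proof of Lemma 1, a power of the map in (2.2) is a contraction.

**Lemma 4:** *If $\|w^\theta-w^0\|_\infty<\delta_0$, $\int\sum\theta_i\,d\nu<\delta_0$, and $\psi(\cdot,w^\theta)<0$ on $D_0$, then $J^\theta\ge J^0:=J(w^0,u^0)$.*

**Proof:** Since $\nu$ has no atoms, there are disjoint sets $E_1^j,\dots,E_m^j$ whose indicators converge weakly* to $\theta_1,\dots,\theta_m$ as $j\to\infty$. Let $u^j=v_i$ on $E_i^j$ and $u^j=u^0$ elsewhere, and let $w^j$ be the corresponding state.

Then $\hat F(\cdot,w^\theta,u^j)\to\hat F^\theta(\cdot,w^\theta)$ weakly*. The functions $G(p,\cdot)$ form a compact subset of $L_1(\nu)$, so
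$$d_j=\mathcal G\big[F(\cdot,w^\theta,u^j)-F^\theta(\cdot,w^\theta)\big]\to0\quad\text{uniformly.}$$
Also $w^j-w^\theta=\mathcal G\big(V_j(w^j-w^\theta)\big)+d_j$ with uniformly bounded $V_j$. By Lemma 1, $w^j\to w^\theta$ uniformly, and hence $J(w^j,u^j)\to J^\theta$. For large $j$ the pair $(w^j,u^j)$ is admissible and lies in the neighbourhood on which $(w^0,u^0)$ is optimal. ∎

Write $\hat b_i=\hat b(\cdot,v_i(\cdot))$ and $\hat P_i=\hat P(\cdot,v_i(\cdot))$. Put
$$z=w^\theta-w^0,\qquad \hat\beta=\sum\theta_i\hat b_i,\qquad \hat\Pi=\sum\theta_i\hat P_i.$$
The mean value theorem gives
$$\hat F^\theta(\cdot,w^\theta)-\hat F(\cdot,w^0,u^0)=\hat\beta+(\hat V+\hat\Pi)z+\hat\rho,\qquad|\hat\rho|\le\omega(\cdot,\|z\|_\infty)\,|z|. \tag{3.1}$$
It also gives a matrix function $V^\theta$, bounded independently of the mixture, for which
$$z=\mathcal G(V^\theta z+\beta),\qquad\text{and hence}\quad|z|\le C\,\mathcal E|\beta|. \tag{3.2}$$

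For integers $m,k\ge1$ consider the sets
$$\Big\{(v_i,\gamma_i)_{i\le m}\in\big(U\times[1/k,1]\big)^m:\ \sum\gamma_i\hat b(p,v_i)=0\Big\}.$$
They are non-empty and compact, and they depend measurably on $p$. By Castaing's theorem [5, Chapter III] they admit countably many measurable selections whose values are dense at every $p$.

Let $\mathfrak B$ be the countable family formed by all these selections and their finite concatenations. Every finite list of values balanced at $p$ can be completed to an element of one of the above sets. It is therefore a limit of sublists of members of $\mathfrak B$, evaluated at $p$.

Call $p\in(Q\cup\Sigma)\setminus Z$ *regular* if it is a Lebesgue point of all $\omega(\cdot,1/k)$ and of all $\hat b_i,\hat P_i$ arising from $\mathfrak B$. Almost every point off $Z$ is regular. For a regular point $p$, a member of $\mathfrak B$, and patterns $\eta=(\eta_1,\dots,\eta_m)$ of arbitrary sign, put
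$$W(\eta)=\sum_{i,j}B(\eta_i,\eta_j)\,\hat P_i(p)\,b_j(p)\in\mathbb R^{1+N}. \tag{3.3}$$

Let $\mathcal S$ be the convex cone of vector measures generated by the measures $\hat b(\cdot,v(\cdot))\,\nu$, where $v$ is any control, and by the point masses $W(\eta)\delta_p$. For $\hat\sigma=(\sigma_0,\sigma)\in\mathcal S$ define the linearized state and cost by
$$\zeta=\int R(\cdot,q)\,d\sigma(q),\qquad j(\hat\sigma)=\sigma_0(D)+\int V_0\zeta\,d\nu+\Phi'\zeta(T).$$
The function $\zeta$ is continuous away from the point masses. In particular, it is continuous near $Z$ and at $t=T$.

**Theorem 1:** *There is no $\hat\sigma\in\mathcal S$ with*
$$j(\hat\sigma)<0\qquad\text{and}\qquad\psi_w\zeta<0\ \text{ on }Z. \tag{3.4}$$

**Proof:** Suppose that (3.4) holds for
$$\hat\sigma=\hat\beta_*\nu+\sum_{p\in\mathcal F}W_p\delta_p,\qquad \hat\beta_*=\sum_l a_l\,\hat b(\cdot,v_l^*(\cdot)),\quad a_l\ge0,$$
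where $\mathcal F$ is a finite set of regular points. The inequalities (3.4) persist under small changes of the $W_p$.

If one of two patterns is delayed by a time $L\to\infty$, the value of $B$ on the pair is $O(L^{-n/2})$, in either order. By concatenation and delay, a sum of vectors (3.3) at one point is therefore approximated by a single such vector. Positive multiples are obtained by scaling $\eta$. Thus we may assume that each $W_p$ has the form (3.3).

*Step 1: the variation at one point.* Fix $p\in\mathcal F$, with data $v_i$, $\gamma_i\in[1/k,1]$ and $\eta_i$ for $i\le m$. Choose an integer
$$\ell>(N+1)\Big(1+\binom{n+3}{2}\Big).$$
For $c\in\mathbb R^\ell$ let
$$\eta_{c,i}(\tau,\xi)=\sum_{l=1}^\ell c_l\,\eta_i(\tau-lL,\xi).$$
Then $W(\eta_c)=W_p+O(L^{-n/2})$ uniformly for $|c|=1$. Fix $L$ so large that (3.4) remains true whenever each $W_p$ is replaced by any such $W(\eta_c)$.

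Let $\chi$ be the indicator of a bounded set containing the supports of all $\eta_{c,i}$. Choose $a>0$ with $a|\eta_{c,i}|\le1/(4mk)$ for $|c|=1$. For small $\varepsilon>0$ define $r$ by $a^2r^{n+2\kappa}=\varepsilon$, and put
$$\theta_i=\frac{\gamma_i\chi^r}{4m}+a\,\eta_{c,i}^r .$$
For $|c|=1$ these weights lie in $[0,1/(2m)]$. Since $\sum\gamma_i\hat b_i=0$, they produce
$$\hat\beta_p=a\sum\eta^r_{c,i}\hat b_i,\qquad \hat\Pi_p=\hat\Pi_p'+a\sum\eta^r_{c,i}\hat P_i,\qquad\text{where }\ \hat\Pi'_p=\frac{\chi^r}{4m}\sum\gamma_i\hat P_i .$$

The functions $\hat\beta_p$ and $z_p=\mathcal G\beta_p$ are linear in $c$, whereas $\hat\Pi_p'$ does not depend on $c$. Hence the requirements
$$\hat\beta_p\perp\text{ all polynomials of degree}\le2,\qquad\int(\hat V+\hat\Pi_p')z_p\,d\nu=0 \tag{3.5}$$
are fewer than $\ell$ homogeneous linear equations for $c$. Choose a solution $c(\varepsilon)$ of length one.

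Pass to a sequence $\varepsilon\to0$ along which $c(\varepsilon)$ converges to some $c$, for every $p\in\mathcal F$. Replace $W_p$ by $W(\eta_c)$, which preserves (3.4). By (3.5), Lemma 2 and bilinearity,
$$\varepsilon^{-1}\int(\hat V+\hat\Pi_p)z_p\,d\nu\to W_p .$$
By Lemma 3, $z_p/\varepsilon$ is bounded in $L_1(\nu)$ and tends to zero uniformly away from $p$. Consequently
$$\varepsilon^{-1}(\hat V+\hat\Pi_p)z_p\,\nu\to W_p\delta_p\quad\text{weakly*}. \tag{3.6}$$

*Step 2: the combined variation.* Use the above weights at all $p\in\mathcal F$ together with the constant weights $\varepsilon a_l$ for the controls $v_l^*$. For small $\varepsilon$ this is a mixture, and
$$\hat\beta=\sum_p\hat\beta_p+\varepsilon\hat\beta_*,\qquad\hat\Pi=\sum_p\hat\Pi_p+\varepsilon\hat\Pi_*$$
with a fixed bounded $\hat\Pi_*$. By (3.2) and Lemma 3(i), $\|z\|_\infty\to0$.

The function $z'=z-\sum z_p$ solves
$$z'=\mathcal G\Big(V^\theta z'+V^\theta\sum z_p+\varepsilon\beta_*\Big).$$
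Hence $|z'|\le C\varepsilon+C\sum\mathcal E|z_p|$. By Lemma 3(ii) and (2.4), $z'/\varepsilon$ is bounded in $L_{(n+2)/(n+1)}(\nu)$. It is also uniformly bounded outside each neighbourhood of $\mathcal F$.

The increment in (3.1) equals $\sum\hat\beta_p+\hat Vz'+\varepsilon\hat\sigma_\varepsilon$, where
$$\varepsilon\hat\sigma_\varepsilon=\varepsilon\hat\beta_*+\sum_p(\hat V+\hat\Pi_p)z_p+\hat\rho',\qquad\hat\rho'=\sum_p\hat\Pi_p(z-z_p)+\varepsilon\hat\Pi_*z+\hat\rho .$$

We show that $\hat\rho'/\varepsilon\to0$ in $L_1(\nu)$. The support of $\hat\Pi_p$ shrinks to $p$, and there $z-z_p=z'+o(\varepsilon)$. So Hölder's inequality disposes of the first term. The second term is $o(\varepsilon)$ uniformly. For the third, (3.1), Hölder's inequality and Lemma 3(ii) give, for every $k$,
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\int|\hat\rho|\,d\nu\le C\|\omega(\cdot,1/k)\|_{L_{n+2}(\nu)}+C\sum_{p\in\mathcal F}\omega(p,1/k).$$
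The right-hand side tends to zero as $k\to\infty$.

Together with (3.6), this shows that $\hat\sigma_\varepsilon\nu\to\hat\sigma$ weakly*. Outside each neighbourhood of $\mathcal F$, the difference $\hat\sigma_\varepsilon-\hat\beta_*$ is uniformly bounded and tends to zero in $L_1$, hence also in $L_{n+2}$.

*Step 3: passage to the limit.* We have $z'=\mathcal G(Vz'+\varepsilon\sigma_\varepsilon)$, that is, $z'/\varepsilon=\mathcal R\sigma_\varepsilon$. It follows that $z'/\varepsilon$, and with it $z/\varepsilon$, tends to $\zeta$ uniformly on compact sets disjoint from $\mathcal F$. Indeed, for $q$ near $\mathcal F$ we use weak* convergence and the uniform continuity of $R$. For the remaining $q$ we use (2.4) and the convergence in $L_{n+2}$.

The function $q\mapsto\int V_0(p)R(p,q)\,d\nu(p)$ is continuous by Lemma 1. Hence
$$\varepsilon^{-1}\int V_0z'\,d\nu\to\int V_0\zeta\,d\nu.$$
Since $\int\hat\beta_p\,d\nu=0$, we obtain
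$$J^\theta-J^0=\varepsilon j(\hat\sigma)+o(\varepsilon)<0 .$$

Choose a compact neighbourhood of $Z$ in $D_0$ which avoids $\mathcal F$ and on which $\psi_w\zeta<0$. There
$$\psi(\cdot,w^\theta)\le\varepsilon\psi_w\zeta+o(\varepsilon)<0.$$
On the rest of $D_0$, the function $\psi(\cdot,w^0)$ is bounded above by a negative number, and $z\to0$ uniformly. For small $\varepsilon$ this contradicts Lemma 4. ∎

## 4. The limit forms

For a real $m\times m$ matrix $A$ and a bounded measurable $\varphi:\mathbb R\to\mathbb R^m$ with bounded support, put
$$I_X(\varphi)=\iint_{s<t}k_X(t-s)\,\varphi(t)\cdot A\varphi(s)\,ds\,dt .$$
We write $A\in\mathcal P_X$ if $I_X(\varphi)\ge0$ for all such $\varphi$. We write $A\in\mathcal C_X$ if this holds whenever all components of $\varphi$ are non-negative. These classes are closed, are independent of $n$, and are inherited by principal submatrices.

**Lemma 5:** *If $\sum A_{ij}B(\eta_i,\eta_j)\ge0$ for all patterns, then $A\in\mathcal P_X$. If this holds for all non-negative patterns, then $A\in\mathcal C_X$.*

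**Proof:** Translate $\varphi$ into $(0,\infty)$. Take $\eta_i=\varphi_i(\tau)\chi_L(\xi)$, where $\chi_L$ is the indicator of the ball of radius $L$, normalized in $L_2(\mathbb R^d)$. As $L\to\infty$, the quantity $(\chi_L,e^{\tau\Delta}\chi_L)$ tends to one boundedly. Hence the sum tends to $I_X(\varphi)$. ∎

**Lemma 6:** *The class $\mathcal P_Q$ consists of the symmetric positive semidefinite matrices. The class $\mathcal P_\Sigma$ consists of the matrices with*
$$|c\cdot Ac'-c'\cdot Ac|\le c\cdot Ac+c'\cdot Ac'\qquad\text{for all }c,c'\in\mathbb R^m, \tag{4.1}$$
*that is, of the matrices with numerical range in $\{|\operatorname{Im}z|\le\operatorname{Re}z\}$.*

**Proof:** With $\Theta(t)=\int_{-\infty}^t\varphi$ we have $I_Q=\int\Theta'\cdot A\Theta\,dt$. Let $\Theta$ run around the parallelogram spanned by $c$ and $c'$, in either direction. This gives the two values $\pm(c\cdot Ac'-c'\cdot Ac)$, so symmetry is necessary. For symmetric $A$ we have $I_Q=\frac12\Theta(\infty)\cdot A\Theta(\infty)$, which proves the first assertion.

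The Fourier transform of $k_\Sigma1_{(0,\infty)}$ is $(i\tau)^{-1/2}$. If $\tilde\varphi$ denotes the transform of $\varphi$, then
$$I_\Sigma(\varphi)=\frac1\pi\int_0^\infty\tau^{-1/2}\operatorname{Re}\big(e^{-i\pi/4}\,\tilde\varphi(\tau)^*A\tilde\varphi(\tau)\big)\,d\tau .$$
For $\zeta=c+ic'$ we have
$$\sqrt2\operatorname{Re}\big(e^{-i\pi/4}\zeta^*A\zeta\big)=c\cdot Ac+c'\cdot Ac'+c\cdot Ac'-c'\cdot Ac. \tag{4.2}$$
So (4.1) is sufficient.

Conversely, take $\varphi(t)=\varphi_0(t)\operatorname{Re}(e^{iLt}\zeta)$ with a non-zero real test function $\varphi_0$. As $L\to\infty$, the quantity $L^{1/2}I_\Sigma(\varphi)$ tends to a positive multiple of (4.2). Interchanging $c$ and $c'$ then gives (4.1). ∎

**Lemma 7:** *Let $Y\subset\mathbb R^2$. The matrices $(a_ib_j)$ belong to $\mathcal C_X$ for all finite lists $(a_i,b_i)\in Y$ if and only if $Y$ lies in the closed first quadrant, or in the closed third quadrant, or on a line through the origin contained in their union.*

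**Proof:** Take $\varphi=c\,1_{(0,1)}$ with $c_i\ge0$. This gives $(\sum c_ia_i)(\sum c_ib_i)\ge0$. So the convex cone generated by $Y$ lies in the union of the two quadrants. A segment in this union which joins non-zero points of different quadrants passes through the origin. Hence the cone lies in one quadrant or on a line.

Conversely, in the first two cases all entries $a_ib_j$ are non-negative. In the third case the matrix is symmetric and positive semidefinite, and Lemma 6 applies. ∎

## 5. Necessary optimality conditions: the strengthened minimum principle

Given $\lambda\ge0$ and a finite measure $\mu\ge0$ on $Z$, we define the *adjoint state* by
$$y(q)=\int_D R(p,q)^{\mathsf T}d\mathfrak m(p),\qquad\mathfrak m=\lambda V_0^{\mathsf T}\nu+\lambda\,\delta_T\otimes\Phi'+\psi_w^{\mathsf T}\mu. \tag{5.1}$$
By Lemma 1, $y$ belongs to $L_1(\nu)$ and is continuous outside $Z\cup\{t=T\}$. The series for $R$ shows that
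$$y(q)=\int G(p,q)\,\big[V(p)^{\mathsf T}y(p)\,d\nu(p)+d\mathfrak m(p)\big].$$
This is the mild form of the usual adjoint system, and the counterpart of [24, (5.1)].

With $\hat y=(\lambda,y)$, Fubini's theorem gives
$$\lambda j(\hat\sigma)+\int_Z\psi_w\zeta\,d\mu=\int\hat y\cdot d\hat\sigma. \tag{5.2}$$
This holds for $\hat\sigma\in\mathcal S$, and also for every $\hat\sigma$ with a bounded density.

Let $M(p)$ be the set of $v\in U$ which minimize $H=\hat y(p)\cdot\hat F(p,w^0(p),v)$.

**Theorem 2:** *Let $(w^0,u^0)$ be locally optimal, under the assumptions of Section 1. Then there are $\lambda\ge0$ and a measure $\mu\ge0$ on $Z$, with $\lambda+\mu(Z)=1$, for which the following hold.*

(i) *$u^0(p)\in M(p)$ for almost all $p\in Q$ and almost all $p\in\Sigma$.*

(ii) *For almost all $p\in Q\setminus Z$ and every finite list of values balanced at $p$, the matrix (1.4) is symmetric and positive semidefinite.*

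(iii) *For almost all $p\in\Sigma\setminus Z$ and every finite list of values balanced at $p$, the matrix (1.4) satisfies the sector condition (4.1).*

**Proof:** The pairs $(j(\hat\sigma),\psi_w\zeta|_Z)$, $\hat\sigma\in\mathcal S$, form a convex cone in $\mathbb R\times C(Z)$. By Theorem 1 it does not meet the open convex cone of strictly negative pairs. The Hahn–Banach theorem gives $(\lambda,\mu)\ge0$, normalized as stated, such that (5.2) is non-negative on $\mathcal S$.

The generators of the first kind yield $\int\hat y\cdot\hat b(\cdot,v(\cdot))\,d\nu\ge0$ for every control $v$. Let $v$ equal a member of a countable dense subset of $U$ on an arbitrary measurable set, and let it equal $u^0$ elsewhere. This proves (i).

At a regular point we have $\hat y\cdot\hat P_ib_j=A_{ij}$. So the generators (3.3) yield
$$\sum A_{ij}B(\eta_i,\eta_j)\ge0$$
for every member of $\mathfrak B$ and all patterns. By Lemma 5, $A\in\mathcal P_X$. Passing to principal submatrices and to limits, we obtain this for all lists of balanced values. Lemma 6 gives (ii) and (iii). ∎

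Part (i) is Pontryagin's principle, and (ii) and (iii) are the additions. If the data are affine in $u\in\mathbb R^m$ and $u^0(p)$ is interior to $U$, they apply to the matrix $(H_{wu_i}\cdot F_{u_j})$.

**Remark:** Theorem 2 contains [24, Theorem 2], where $N=1$, $D_0=\emptyset$, the controls range in intervals, and optimality is local in $L_\infty$. Write $u$ as the projection of $u^0+\delta v$ onto the interval, with a new control $v\in[-1,1]$ and small $\delta$. Then $v=0$ is locally optimal in our sense, and $\lambda=1$. Part (i) gives $H_u\,(u-u^0)\ge0$ for all admissible $u$.

By (i), balanced values belong to $M(p)$. The other elements of $M(p)$ require a little more regularity.

**Theorem 3:** *Let $(w^0,u^0)$ be locally optimal with $Z=\emptyset$, so that $\lambda=1$ and $\mu=0$. Let $X=Q$ and $\alpha=2/(n+2)$, or let $X=\Sigma$ and $\alpha=1/(n+1)$. Assume that*
$$\begin{aligned}&\sup_{p,v}\big|\hat F(p,w^0+\xi,v)-\hat F(p,w^0,v)-\hat F_w(p,w^0,v)\xi\big|=o(|\xi|^{1+\alpha}),\\ &\Phi(w^0(T)+z)-\Phi(w^0(T))-\Phi'z=o(\|z\|_\infty^{1+\alpha})\end{aligned} \tag{5.3}$$
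*as $\xi\to0$ and $z\to0$. Then, for almost all $p\in X$ and every finite list in $M(p)$, the matrix (1.4) belongs to $\mathcal C_X$.*

**Proof:** Choose controls $v_1,v_2,\dots$ whose values are dense in $M(p)$ for almost every $p$. Let $p_0\in X$ be such a point, and also a Lebesgue point of all the corresponding $\hat b_i$ and $\hat P_i$. Take patterns $\eta_1,\dots,\eta_m\ge0$, scaled so that $\sum\eta_i\le1$, and use the weights $\theta_i=\eta_i^r$.

By (3.2) and Lemma 3(i), $z$ vanishes for $t\le t_0$ and $\|z\|_\infty=O(r^\kappa)$. Away from $p_0$ we have $z=O(r^{n+\kappa})$. Moreover, (2.4) gives
$$\|z\|_{L_{1+\alpha}(\nu)}=O(r^{n+\kappa}).$$
For $X=\Sigma$ this uses $\alpha<1/n$. For $X=Q$ it uses $\alpha<2/n$ and the fact that $\Sigma$ stays away from $p_0$.

In both cases $(n+\kappa)(1+\alpha)=n+2\kappa$. The adjoint state is integrable, and it is bounded near $p_0$. So (5.3) shows that both $\int\hat y\cdot\hat\rho\,d\nu$ and the remainder of $\Phi$ are $o(r^{n+2\kappa})$.

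By (3.1), $z=\mathcal R(\beta+\Pi z+\rho)$. Hence (5.2) gives
$$J^\theta-J^0=\int\hat y\cdot(\hat\beta+\hat\Pi z)\,d\nu+o(r^{n+2\kappa}).$$
Here $\hat y\cdot\hat\beta=0$, because $u^0$ and all $v_i$ minimize $H$.

The support of $\hat\Pi$ has measure $O(r^{n+\kappa})$, and on it $t-t_0=O(r^2)$. By (2.3) we have there
$$z-\mathcal G\beta=\mathcal G(V^\theta z)=O(r^{\kappa+1}).$$
Lemmas 2 and 4 now yield
$$0\le\lim_{r\to0} r^{-n-2\kappa}(J^\theta-J^0)=\sum A_{ij}B(\eta_i,\eta_j).$$
Lemma 5 and the density of the $v_i(p_0)$ complete the proof. ∎

For $X=Q$, take $\varphi_i=c_i1_{(i,i+1)}$. Then Theorem 3 gives the multipoint inequalities
$$\sum_{i>j}c_ic_jA_{ij}+\frac12\sum_ic_i^2A_{ii}\ge0\qquad(c_i\ge0),$$
for minimizers $v_1,\dots,v_m$ listed in any order. For a single equation, Lemma 7 turns the theorem into a selection rule.

**Corollary:** *Let $N=1$ and let the hypotheses of Theorem 3 hold. Then at almost every $p\in X$ one of the following is true.*

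(a) *$u^0(p)$ minimizes both $F$ and $H_w$ over $M(p)$.*

(b) *$u^0(p)$ maximizes both $F$ and $H_w$ over $M(p)$.*

(c) *The points $(F(v),H_w(v))$, $v\in M(p)$, lie on a line with slope in $[0,\infty]$.*

Both theorems are strictly stronger than Pontryagin's principle. To see this, let $N=1$, $w_0=0$, $F=1_Xu$, $\Phi=0$ and $D_0=\emptyset$, and consider $u^0=0$.

* Take $U=[-1,1]$ and $f=-1_Xuw+\varphi(w)$, with $\varphi\in C^1$ and $\varphi'(0)=0$. Then $y=0$ and $M(p)=U$, so (i) holds. The balanced value $v=1$ gives $A=-1$. By Theorem 2, $u^0$ is not locally optimal, whatever $\varphi$ is.
* Take $U=[0,1]$ and $f=1_X\big(u(1-u)-uw\big)+C_0w^2$ with $C_0\ge0$. Then $u^0$ satisfies (i) and is even a local minimizer in $L_\infty$. But $1\in M(p)$ and $A=-1$. By Theorem 3, $u^0$ is not locally optimal in our sense for any $C_0$.

## 6. Sharpness

We first show that the matrix classes in Theorems 2 and 3 cannot be made smaller.

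**Theorem 4:** *Let $\Omega$ be the unit ball of $\mathbb R^n$ and $N=m$. Suppose that $A\in\mathcal C_X$ and $U=[0,1]^m$, or that $A\in\mathcal P_X$ and $U=[-1,1]^m$. Put $w_0=0$, $F=1_Xu-1_Qw$, $D_0=\emptyset$, and*
$$J=\int_Xu\cdot Aw\,d\nu+C_0\int_\Sigma|w|^2\,d\nu+C_0\int_\Omega|w(T)|^2dx .$$
*If $C_0$ is large, then $u^0=0$ is globally optimal. At every $p\in X$ the coordinate vectors belong to $M(p)$, and in the second case they are balanced. Their matrix (1.4) is $A$.*

**Proof:** We have $w^0=0$ and $y=0$. On $X$ we have $\hat b(v)=(0,v)$ and $H_w(v)=A^{\mathsf T}v$. So it only remains to show that $J\ge0$.

Extend $u$ by zero to all times. Let $Y=\Omega$ if $X=Q$, and $Y=\Gamma$ if $X=\Sigma$. Let $S_Y$ be the Neumann heat semigroup in the first case and the Laplace–Beltrami heat semigroup in the second. For $n=1$ the latter is the identity. Put
$$\bar w(t)=\int_{-\infty}^tk_X(t-s)\,e^{-(t-s)}S_Y(t-s)u(s)\,ds .$$

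Let $\xi_t$ be the stationary Markov process with semigroup $S_Y$ and uniform distribution. For $\varphi_0(t)=\sqrt2e^{-t}1_{t>0}$ we have
$$\int\varphi_0(t-\tau)\varphi_0(s-\tau)\,d\tau=e^{-|t-s|}.$$
Therefore
$$\int_Xu\cdot A\bar w\,d\nu=|Y|\ \mathbb E\int_{\mathbb R}I_X\big(t\mapsto\varphi_0(t-\tau)u(t,\xi_t)\big)\,d\tau\ge0. \tag{6.1}$$
For $X=Q$ we have $w=\bar w$, and the proof is complete.

For $X=\Sigma$, continue $w$ beyond $T$, take the Fourier transform in time, and expand in spherical harmonics. Consider the frequency $\tau$ and a real normalized harmonic with eigenvalue $\ell\ge0$ of $-\Delta_\Gamma$. Put $\varsigma=1+i\tau$. Let $z$ solve $\Delta z=\varsigma z$ with this harmonic as boundary value, and define $\Lambda$ by $\partial z/\partial n=\Lambda z$.

The coefficients of $w|_\Gamma$ and of $\bar w$ are those of $u$ divided by $\Lambda$ and by $\Lambda_0=(\varsigma+\ell)^{1/2}$, respectively. Multiplying $\Delta z=\varsigma z$ by $\bar z$ and by $x\cdot\nabla z$, and integrating by parts, we find
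$$\Lambda=\int_\Omega|\nabla z|^2+\varsigma\int_\Omega|z|^2,\qquad\Lambda^2-\Lambda_0^2=(2-n)\int_\Omega\nabla z\cdot\nabla z-n\varsigma\int_\Omega z^2 .$$
There is no complex conjugation in the second identity.

Since $\operatorname{Re}\varsigma>0$, these identities give $|\Lambda^2-\Lambda_0^2|\le\sqrt2\,n|\Lambda|$. The numbers $\Lambda$ and $\Lambda_0$ lie in one quadrant, so $|\Lambda+\Lambda_0|\ge|\Lambda|$. Thus $|\Lambda-\Lambda_0|\le\sqrt2\,n$. As $|\Lambda_0|\ge1$, it follows that
$$|\Lambda^{-1}-\Lambda_0^{-1}|\le C|\Lambda|^{-2}.$$
By Plancherel's theorem,
$$\Big|\int_\Sigma u\cdot A(w-\bar w)\,d\nu\Big|\le C\int_0^\infty\!\!\int_\Gamma|w|^2\le C\int_\Sigma|w|^2\,d\nu+C\int_\Omega|w(T)|^2dx.$$
The last step uses the energy identity for $t>T$ and the trace theorem. Together with (6.1), this gives $J\ge0$ for large $C_0$. ∎

For instance, the non-symmetric matrix $\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ satisfies (4.1). It thus occurs for balanced values at an optimal boundary control, whereas Theorem 2(ii) excludes it in the domain.

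We finish with three examples on the hypotheses. In each of them $w_0=0$ and $u^0=0$.

Let $0\le u\le1$ be supported in $X$, and let $\|u\|_1$ be its norm in $L_1(\nu)$. Splitting the integral at $t-s=r^2$ gives $\mathcal Gu\le C(r^\kappa+r^{-n}\|u\|_1)$. Choose $r^{n+\kappa}=\|u\|_1$. With $\alpha$ as in Theorem 3, we obtain
$$\int u\,\mathcal Gu\,d\nu\le C\|u\|_1^{1+\alpha}. \tag{6.2}$$
Also $\int_\Omega(\mathcal Gu)(T)\,dx=\|u\|_1$.

**Example 1 (the exponents).** Let $N=1$, $U=[0,1]$, $F=1_Xu$, $D_0=\emptyset$, and
$$J=C_0\Big|\int_\Omega w(T)\,dx\Big|^{1+\alpha}-\int_Xuw\,d\nu .$$
By (6.2), $u^0$ is globally optimal for large $C_0$. Here $y=0$ and $M(p)=U$, but $v=1$ gives $A=-1$.

So $o$ cannot be replaced by $O$ in (5.3), for either choice of $X$ and in any dimension. The example also shows that Theorem 2 does not extend to values which are not balanced.

**Example 2 (active state constraints in Theorem 3).** Let $X=Q$, $N=2$, $U=[0,1]^2$ and $F=1_Qu$. Impose $w_1(T,\cdot)\le w_2(T,\cdot)$, and put
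$$J=\int_Q\big(C_0t^\alpha u_2-u_1w_1\big)\,dx\,dt .$$
The constraint implies $\|u_1\|_1\le\|u_2\|_1$. Since $0\le u_2\le1$, we also have $\int_Qt^\alpha u_2\ge C^{-1}\|u_2\|_1^{1+\alpha}$. By (6.2), $u^0$ is globally optimal for large $C_0$.

For any multipliers, $\int_\Omega y_2(t)\,dx=-\mu(Z)$. Condition (i) requires $\lambda C_0t^\alpha+y_2\ge0$. Integrating over $\Omega$ and letting $t\to0$ gives $\mu=0$, and so $\lambda=1$ and $y=0$. Then $v=(1,0)$ belongs to $M(p)$ and gives $A=-1$.

Thus the hypothesis $Z=\emptyset$ cannot be dropped, even for data which are affine in the state.

**Example 3 (the contact set in Theorem 2).** Let $N=1$, $U=[-1,1]$ and $F=1_Qu$. Impose $w\le0$ on $D_0=[T/2,T]\times\overline\Omega$, and put
$$J=-\int_{T/2}^T\int_\Omega(2+u)\,w\,dx\,dt .$$
Then $u^0$ is globally optimal, $Z=D_0$, and all values are balanced.

Condition (i) forces $y=0$ in $Q$. If $\lambda=0$, then $\int_\Omega y(t)\,dx=1$ for $t<T/2$, which is impossible. Hence $\lambda>0$, and $v=1$ gives $A=-\lambda<0$ on $Q\cap Z$. So the contact set must be excluded in Theorem 2(ii).
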